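# Nonlinear Hebbian plasticity learns a dominant tensor eigenvector of large, stationary, short-range inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Hebbian neuron learns the top eigenvector of its input covariance. With a postsynaptic nonlinearity, learning is driven by a higher-order tensor and can have many attractors. We determine which one is learned, without assuming that the tensor has orthogonal or incoherent components. We assume instead that it is translation invariant, decays faster than any power of distance, and has a positive top eigenvalue $\lambda_*$. The initial weights are uniform on the sphere. As the number $K$ of synapses grows, the mean dynamics end arbitrarily close to a dominant eigenvector with probability tending to one. That eigenvector is spatially localized. For a tensor of order $a+1\ge3$, the translates of a linearly stable eigenvector with eigenvalue $\lambda$ attract a fraction $K^{1-(\lambda_*/\lambda)^{2/(a-1)}+o(1)}$ of the sphere.

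We then consider white inputs and rules that are linear in the input and polynomial in the output, including their online versions at small learning rates. If the leading cumulant term has a positive top eigenvalue, a receptive field appears in the shape of a dominant eigenvector of that term, at a time that we find to leading order. If those eigenvectors are linearly stable, the field then grows along one of finitely many deterministic orbits, up to translation.

## 1 Introduction

Hebbian plasticity strengthens a synapse when its input and the neuron's output are active together. Its best understood form is Oja's rule, which learns the first principal component from almost every initial condition [1, 2]. That theorem tells us what the neuron computes without requiring a generative model of its input.

Cortical plasticity is nonlinear in the postsynaptic activity [3]. Ocker and Buice [4] showed that such a nonlinearity replaces the covariance matrix by a higher-order correlation tensor, whose eigenvectors become the equilibria of learning. They found the basins of attraction when this tensor is orthogonally decomposable (odeco). Every component is then an attractor, and the dominant one has the largest basin. In their simulations on image patches, the leading component was reached most often. For rules with several terms, they left the basins undetermined.

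Orthogonal decomposability is a strong restriction, and finding the dominant eigenvector of a general tensor is NP-hard [5]. It is therefore unclear whether Oja's theorem has a higher-order counterpart. Models of sensory input have a different kind of structure: their statistics are the same at every position, and distant positions are weakly dependent. Neurons trained on such inputs have been observed to develop localized receptive fields that resemble the leading factor of a higher-order cumulant [6].

Here we prove that this structure restores Oja's conclusion for a large neuron with random initial weights, provided that the top eigenvalue is positive. Subdominant attractors can exist, but their combined basin vanishes. We find the exact exponent at which the basin of each linearly stable eigenvector vanishes. It depends only on an eigenvalue ratio and on the order of the tensor.

We then turn to polynomial postsynaptic nonlinearities and white inputs. We show that the lowest-order cumulant seen by the rule selects the emerging feature and sets the learning time. This holds for the stochastic rule at small learning rates as well as for its mean.

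## 2 Results

Inputs are indexed by the sites of $I=\mathbb Z^d\times\{1,\dots,q\}$, with $q$ channels at each position. We write $|i-j|$ for the sup-distance between positions. A linear neuron $n=\langle J,x\rangle$ receives the $K=qL^d$ inputs in the window $\Omega=\{1,\dots,L\}^d\times\{1,\dots,q\}$. Vectors on $\Omega$ are extended by zero, and $\|\cdot\|$ is the $\ell^2$ norm. After each independent sample, the weights are updated by

$$J\leftarrow\frac{J+\eta\,\phi(n)\,x}{\|J+\eta\,\phi(n)\,x\|}.\tag{1}$$

Throughout, $J(0)$ is uniform on the unit sphere of $\mathbb R^\Omega$. The input statistics and $\phi$ stay fixed as $K\to\infty$.

Let $T$ be a symmetric tensor of order $a+1\ge3$ on $I$, and put

$$m=a-1,\qquad F(y)_i=\sum_\alpha T_{i,\alpha}(y^{\otimes a})_\alpha,\qquad P(y)=\langle y,F(y)\rangle,\qquad F_\Omega=\mathbf 1_\Omega F.$$

We first study the mean dynamics of [4],

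$$\dot J=F_\Omega(J)-P(J)J.\tag{2}$$

For $\phi(n)=n^2$ and centered inputs, the mean of eq. 1 at small $\eta$ is eq. 2 with $T$ the third cumulant. For $\phi(n)=n^3$ and centered white inputs, it is eq. 2 with $T$ the fourth cumulant. Section 2.3 treats other polynomials.

We call a symmetric tensor **stationary and short-range** if it is invariant under translations of $\mathbb Z^d$ and

$$\max_i\sum_\alpha|T_{i,\alpha}|\,\big(1+\operatorname{diam}(i,\alpha)\big)^N<\infty\quad\text{for every }N.$$

The cumulants of any stationary field with finite moments and a finite range of dependence have this property. They keep it under rapidly decaying linear filters. In particular, the class contains convolutional sparse coding models with finitely many localized filters, however overcomplete or coherent those filters are.

### 2.1 Steady states for stationary inputs

An eigenvector is a unit vector $u\in\ell^2(I)$ with $F(u)=\lambda u$ [7, 8]. Define

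$$\lambda_*=\sup_{\|u\|=1}P(u),\qquad \mathcal U=\{u:\|u\|=1,\ P(u)=\lambda_*\}.$$

The elements of $\mathcal U$ are the *dominant* eigenvectors. We will assume $\lambda_*>0$. This is automatic when $a$ is even and $T\ne0$. For the cubic rule, it says that some filter has positive excess kurtosis.

An eigenvector is *stable* if $\langle y,(DF(u)-\lambda)y\rangle\le-\gamma\|y\|^2$ for some $\gamma>0$ and all $y\perp u$.

**Proposition 1.** *Let $T$ be stationary and short-range, of order at least three, with $\lambda_*>0$. Any sequence of unit vectors along which $P\to\lambda_*$ has a subsequence that converges in $\ell^2$, after translations, to an element of $\mathcal U$. In particular, $\mathcal U$ is nonempty and compact modulo translations. Every eigenvector with a positive eigenvalue decays faster than any power of distance.*

This is a standard concentration-compactness statement [9, 10], and we prove it in appendix A.2. It contrasts with the case of a stationary covariance, whose eigenmodes are plane waves. It does not tell us whether learning reaches $\mathcal U$.

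### 2.2 Dynamics and basins of attraction

Eq. 2 is an analytic gradient flow on a compact manifold. Hence $P(J(t))$ is nondecreasing, and every trajectory has a limit $J_\infty$ [11]. Our main result describes that limit.

**Theorem 1.** *In eq. 2, let $T$ be stationary and short-range, of order $a+1\ge3$, with $\lambda_*>0$. Let $J(0)$ be uniform on the sphere. Then, as $K\to\infty$:*

1. *For every $\delta>0$, $\ \Pr[\operatorname{dist}(J_\infty,\mathcal U)\le\delta]\to1$.*
2. *For every $\lambda\in(0,\lambda_*)$,*
$$\Pr[P(J_\infty)\le\lambda]\le K^{1-(\lambda_*/\lambda)^{2/(a-1)}+o(1)}.$$
3. *If $u$ is a stable eigenvector with eigenvalue $\lambda>0$, then for every sufficiently small fixed $\delta>0$,*
$$\Pr[J_\infty\text{ is within }\delta\text{ of a translate of }u]=K^{1-(\lambda_*/\lambda)^{2/(a-1)}+o(1)}.$$

**Remark.** Claims 1 and 2 require no spectral gap, uniqueness or nondegeneracy. The probabilities are normalized basin areas on the sphere. They differ from the relative volumes computed in [4], which use a separate cutoff for each basin.

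The proof is in appendix A.2. Without normalization, eq. 2 becomes a homogeneous equation that blows up in finite time. Distant parts of the window evolve almost independently, and the first region to blow up takes all the synaptic weight.

The regions that compete are rare fluctuations of the initial weights. In units of $\sqrt{2\log K/K}$, a local fluctuation of norm $r$ has probability about $K^{-r^2}$, *whatever its shape*. So every shape occurs somewhere in the window with norm close to one. A fluctuation shaped like a dominant eigenvector then blows up at a time close to $1/\lambda_*$. A fluctuation that ends at eigenvalue $\lambda$ needs time at least $1/(\lambda r^m)$, because its value of $P$ only rises along the way. To win, it needs $r^m\ge\lambda_*/\lambda$, which gives the exponent.

For example, take $d=q=1$ and

$$P(y)=\sum_iy_i^3+\tfrac52\sum_iy_iy_{i+1}y_{i+3}.$$

Each coordinate vector $e_i$ is an eigenvector with eigenvalue 1. It is stable, since $DF(e_i)$ has eigenvalues $0$ and $\pm5/6$ on $e_i^\perp$. These attractors form a complete orthonormal basis. Yet the trial vector $(e_0+e_1+e_3)/\sqrt3$ shows that $\lambda_*^2\ge121/108$. Together they therefore attract at most a fraction $K^{-13/108+o(1)}$ of the sphere.

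### 2.3 Polynomial learning rules and online learning

Now let $\phi$ be a polynomial. Suppose that the input has mean zero and identity covariance, and that all its cumulant tensors $\kappa_{k+1}$ are stationary and short-range. Let $F_k$ and $P_k$ be the maps associated with $\kappa_{k+1}$. The cumulant expansion gives

$$\mathbb E[\phi(n)x]=\sum_{k\ge1}c_k(J)F_k(J),\qquad c_k(J)=\mathbb E[\phi^{(k)}(n)]/k!.$$

For unit $J$, the output has cumulants $0,1,P_2(J),P_3(J),\dots$. Thus $c_k$ is a polynomial in $P_2,P_3,\dots$, and we use that polynomial to define it on all of $\ell^2(I)$. In particular, $c_k(0)=\mathbb E[\phi^{(k)}(Z)]/k!$ for a standard normal $Z$. Normalization removes the term $k=1$, so the mean dynamics are

$$\dot J=\mathbf 1_\Omega X(J),\qquad X(w)=Y(w)-\langle w,Y(w)\rangle w,\qquad Y=\sum_{k\ge2}c_kF_k.\tag{3}$$

Let $a$ be the index of the first term of $Y$ that is not identically zero. The *leading tensor* is $T=c_a(0)\kappa_{a+1}$, and $m,F,P,\lambda_*,\mathcal U$ now refer to it. For instance, if $\kappa_3\ne0$ and $\mathbb E\phi''(Z)\ne0$, then $a=2$ and $\lambda_*>0$. Put

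$$t_K=\frac1{m\lambda_*}\left(\frac K{2\log K}\right)^{m/2}.$$

**Theorem 2.** *Take a polynomial $\phi$ and a white input as above, and suppose that the leading tensor has $\lambda_*>0$. Let $J(t)$ be either the solution of eq. 3, or the state of eq. 1 after $\lfloor t/\eta\rfloor$ samples, where $\eta=K^{-\nu}$ for a fixed $\nu>(a+1)/2$. Let $J(0)$ be uniform on the sphere, and fix $\delta\in(0,1)$. Then:*

1. *For every sufficiently small $r>0$, with probability tending to one there are $u\in\mathcal U$ and $t_0$ with $|t_0/t_K-1|\le\delta$ such that*
$$\sup_{t\le t_0}\|J(t)\|_\infty\le2r,\qquad\|J(t_0)-ru\|_\infty\le\delta r.$$
2. *If $Y=F$, as for $\phi(n)=n^2$ or $n^3$, then the first time at which $\operatorname{dist}(J(t),\mathcal U)\le\delta$, divided by $t_K$, tends to one in probability.*
3. *Suppose that every $u\in\mathcal U$ is stable. Then $\mathcal U$ is finite modulo translations. For each $u\in\mathcal U$, the equation $\dot w=X(w)$ in $\ell^2(I)$ has a solution $w_u$, unique up to a time shift, with $w_u\to0$ and $w_u/\|w_u\|\to u$ as $t\to-\infty$. Fix one time parametrization for each translation class. For every $t_+>0$, with probability tending to one there are $u\in\mathcal U$ and $t_0$ with $|t_0/t_K-1|\le\delta$ such that*
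$$\sup_{0\le t\le t_0+t_+}\|J(t)-w_u(t-t_0)\|_\infty\le\delta.$$

The proof is in appendix A.2. Its main point is that the competition between regions is decided while every weight is still small, so the higher terms of the rule act too late to affect it.

By claim 2, the quadratic and cubic online rules find a dominant eigenvector within $K^{a+\varepsilon}$ samples, for any $\varepsilon>0$ and a suitable $\nu$. By claim 1, all rules with the same leading order and the same sign of $c_a(0)$ start from the same set of shapes. Under the hypothesis of claim 3, their higher terms then deform that shape deterministically. If $u$ is an eigenvector of every cumulant in $Y$, which parallels the shared-eigenvector setting of [4], then $w_u$ stays on the ray through $u$.

## 3 Discussion

For stationary short-range tensors with a positive top eigenvalue, a large Hebbian neuron asymptotically solves a nonconvex problem globally. Its random initial weights contain many nearly independent trials, and competition for synaptic weight selects the best one. Theorem 1 also gives the price of learning anything else. About $K^{(\lambda_*/\lambda)^{2/m}-1}$ independently initialized neurons are needed before one of them learns a given stable feature with eigenvalue $\lambda$.

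### 3.1 Scope of the results

Our results are asymptotic in $K$ for a fixed tensor, so they do not conflict with NP-hardness. The convergence can be slow, and we make no quantitative claim for small image patches. Rapid decay of cumulants is an idealization of natural images. The proofs also use the uniform initial distribution in an essential way, because it makes all local shapes equally likely. We do not treat presynaptic nonlinearities or weight-dependent rules. For a general polynomial rule, we do not identify the limit of $w_u$.

### 3.2 Related work

Basins of attraction for odeco tensors are described in [4] and, for power iteration, in [12]. To our knowledge, earlier convergence results from a random start for multistable tensors assume orthogonal or nearly orthogonal components [12, 13], or a planted spike [14]. For random overcomplete tensors, Ge and Ma [15] control the landscape above a level slightly better than that of a random guess. Theorem 1 makes no assumption on a decomposition, and it selects the global maximum in the presence of other local maxima.

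Ingrosso and Goldt [6] found numerically, in a supervised model, that receptive fields follow the rank-one approximation of the fourth cumulant. Our results prove a Hebbian analogue for white inputs. Lufkin, Saxe and Grant [16] derived effective early-time equations for localization in the model of [6]. Brito and Gerstner [17] observed that many Hebbian nonlinearities give similar receptive fields, and theorem 2 offers one mechanism for this.

The sample exponent $a$ agrees with the information-exponent theory of Ben Arous, Gheissari and Jagannath [18]. Learning times for planted non-Gaussian features are studied in [19, 20].

The idea that rare, optimally shaped regions dominate a large random system comes from intermittency in the parabolic Anderson model [21]. It also appears in the large-deviation theory of rogue waves [22]. Chatterjee [23] proved that ground states are selected by microcanonical measures for the discrete nonlinear Schrödinger equation. In our setting the selection is dynamical.

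## A Appendix

### A.1 Unnormalized dynamics and notation

Constants $C$ do not depend on $K$. A quantity is *negligible* if it is eventually smaller than every power of $1/K$. For unit $\omega$, write $G(\omega)=F(\omega)-P(\omega)\omega$ and $G_\Omega=\mathbf 1_\Omega G$.

**Basic bounds.** The matrix $A_{ij}=\sum_{\alpha'}|T_{i,j,\alpha'}|$ is symmetric, with row sums at most some $M$. By the Schur test, the multilinear map underlying $F$ satisfies

$$\|F(y_1,\dots,y_a)\|_p\le M\|y_1\|_p\prod_{k\ge2}\|y_k\|_\infty\quad(p=2,\infty),\qquad|P(y)|\le M\|y\|^2\|y\|_\infty^m.\tag{A1}$$

We study the equation

$$\frac{dz}{ds}=\frac1mF_\Omega(z).\tag{A2}$$

If $z$ solves it, then $z/\|z\|$ solves eq. 2 in the time $dt=\|z\|^m\,ds/m$. By (A1), $\|z\|_\infty^{-m}$ is $M$-Lipschitz in $s$. So a solution that blows up at time $s_*$ satisfies

$$\|z(s)\|_\infty^m\ge\frac1{M(s_*-s)}.\tag{A3}$$

For the same reason, a solution with initial sup norm at most $\epsilon$ stays below $2\epsilon$ on $[0,S]$ if $2MS\epsilon^m\le1$. We always take $\epsilon<1/2$ small enough for this to hold.

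**Locality.** By dominated convergence, for each $N$ there is $\gamma_N\in(0,1]$ with $\sum_jA_{ij}(1+\gamma_N|i-j|)^N\le2M$. Let $N=N(K)\to\infty$ so slowly that $N\le\log K$ and $\gamma_N\ge K^{-1/N}$. Set

$$W(r)=(1+\gamma_Nr)^N,\qquad\ell=\lceil K^{1/\sqrt N}/\gamma_N\rceil.$$

Then $\ell\to\infty$, $\ell=K^{o(1)}$, and $1/W(\ell)$ is negligible.

**Lemma 1.** *Let $y,\tilde y$ solve (A2), with sup norms at most $H(s)$ and initial values that agree outside a set $E$. Then*

$$|y_j(s)-\tilde y_j(s)|\le\frac{\|y(0)-\tilde y(0)\|_\infty}{W(\operatorname{dist}(j,E))}\exp\Big(4M\int_0^sH^m\Big).$$

*Proof.* We have $|F(y)_i-F(\tilde y)_i|\le aH^m\sum_jA_{ij}|y_j-\tilde y_j|$ and $W(r+r')\le W(r)W(r')$. Since $a/m\le2$, the bound follows from Gronwall's inequality applied to $\max_jW(\operatorname{dist}(j,E))|y_j-\tilde y_j|$. ∎

**Clusters.** Write $J(0)=z_0/\|z_0\|$, where $z_0=g/\sqrt{2\log K}$ and $g$ is standard Gaussian on $\Omega$. The *mass* of a set $E$ is $\|z_0\mathbf 1_E\|^2$. For sets of bounded cardinality, fixed $y\in\mathbb R^E$ and fixed $\delta'>0$, the Gaussian density gives

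$$\Pr[\operatorname{mass}(E)\ge\beta]\le K^{-\beta+o(1)},\qquad\Pr[\|z_0\mathbf 1_E-y\|<\delta']\ge K^{-\|y\|^2-o(1)}.\tag{A4}$$

Call a site *hot* if $|z_{0,i}|>\epsilon$, and call two sites adjacent if their distance is at most $4\ell$. A *cluster* is a connected component of the hot sites. Let $z$ solve (A2) from $z_0$. Let $b$ solve it from $z_0$ with all hot entries set to zero.

For any set $\Gamma$, let $\Gamma^+$ be its $2\ell$-neighborhood in $\Omega$. Let $z^\Gamma$ and $b^\Gamma$ solve (A2) from $z_0\mathbf 1_{\Gamma^+}$ and $z_0\mathbf 1_{\Gamma^+\setminus\Gamma}$, respectively. Let $s_\Gamma\in(0,\infty]$ be the blow-up time of $z^\Gamma$. Distinct clusters have disjoint sets $\Gamma^+$, and for a cluster $\|b^\Gamma(0)\|_\infty\le\epsilon$.

### A.2 Proofs

#### Proof of proposition 1

Let $y_k$ be unit vectors with $P(y_k)\to\lambda_*$. By (A1), $\|y_k\|_\infty$ is bounded below. After translating and passing to a subsequence, $y_k$ converges weakly to some $u\ne0$.

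Expand $P(u+(y_k-u))$. Each mixed term tends to zero. Indeed, by (A1) we may replace one factor $u$ by a finitely supported approximation, and then apply dominated convergence to finitely many summable rows of $T$. Hence

$$\lambda_*\le\lambda_*\big(\|u\|^{a+1}+(1-\|u\|^2)^{(a+1)/2}\big).$$

This forces $\|u\|=1$. The convergence is therefore strong, and $u\in\mathcal U$.

Now let $F(u)=\lambda u$ with $\lambda>0$. Then $\lambda|u_i|\le\sum_j\tilde A_{ij}|u_j|$, where $\tilde A_{ij}=\sum_{k,\alpha''}|T_{i,j,k,\alpha''}||u_k|$. Fix $N$. Since $u_k\to0$ as $|k|\to\infty$, there is $r$ such that $\sum_j\tilde A_{ij}(1+|i-j|)^N\le\lambda/2$ for $|i|>r$. For any $D$, the finite quantity $\Delta=\sup_i\min\{(1+|i|)^N,D\}|u_i|$ thus satisfies $\Delta\le(1+r)^N+\Delta/2$. Let $D\to\infty$. ∎

#### Growth of one cluster

For a cluster $\Gamma$, put

$$v^\Gamma=z^\Gamma-b^\Gamma,\qquad R=\|v^\Gamma\|,\qquad\omega=v^\Gamma/R,\qquad Q=P(\omega).$$

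Then $R(0)^2$ is the mass of $\Gamma$. Define $e=R^{-a}[F_\Omega(z^\Gamma)-F_\Omega(b^\Gamma)-F_\Omega(v^\Gamma)]$. By (A1), $\|e\|\le2^{a+1}M\epsilon/R$ whenever $s\le S$ and $R\ge2\epsilon$. In the time $d\sigma=R^m\,ds/m$,

$$-\frac{d}{ds}R^{-m}=\frac{d\log R}{d\sigma}=Q+\langle\omega,e\rangle,\qquad\frac{d\omega}{d\sigma}=G_\Omega(\omega)+e-\langle\omega,e\rangle\omega.\tag{A5}$$

It follows that $Q$ is almost monotone:

$$\frac{dQ}{d\sigma}=(a+1)\langle G_\Omega,G_\Omega+e\rangle\ge-\frac{a+1}4\|e\|^2.\tag{A6}$$

**Lemma 2.** *Fix $r,S,\lambda>0$. For all sufficiently small $\epsilon$, the following hold for every cluster.*

1. *Suppose $\lambda r^mS<1$ and $R(0)\le r$. For $s<\bar s=\min(s_\Gamma,S)$, we have $R(s)\le C(\bar s-s)^{-1/m}$, and $Q(s)\ge\lambda$ whenever $R(s)>C$. The constant does not depend on $\epsilon$.*
2. *If $\lambda_*r^mS<1$ and $R(0)\le r$, then $s_\Gamma>S$.*
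3. *If $\lambda r^mS>1$, $R(0)\ge r$ and $Q(0)\ge\lambda$, then $s_\Gamma<S$.*

*Proof.* Fix $0<\zeta<\mu/2$ and consider the region

$$\mathcal R=\{R\ge r,\ Q-\zeta r/R\ge\mu\}.$$

For small $\epsilon$, we have $\|e\|\le\zeta$ whenever $R\ge r$. In $\mathcal R$, the norm $R$ therefore increases, and

$$\frac d{d\sigma}\Big(Q-\frac{\zeta r}R\Big)\ge-\frac{C\epsilon^2}{R^2}+\frac{\zeta r(\mu-\zeta)}R>0.$$

So $\mathcal R$ is forward invariant up to time $\bar s$. Inside it, $R^{-m}$ decreases at rate at least $\mu-\zeta$.

For claim 1, take $\mu=\lambda$, and take $\zeta$ so small that $(\lambda+2\zeta)S<r^{-m}$. Until the trajectory enters $\mathcal R$, the inequality $R\ge r$ implies $Q<\lambda+\zeta$. Integrating (A5) from the last time at which $R=r$ gives $R^{-m}\ge r^{-m}-(\lambda+2\zeta)S$. So $R$ is bounded until entry. After entry, $Q\ge\lambda$ and $R(s)^{-m}\ge\frac\lambda2(\bar s-s)$.

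For claim 2, apply claim 1 with some $\lambda>\lambda_*$. Since $Q\le\lambda_*$, the norm $R$ stays bounded.

For claim 3, take $\mu=\lambda-\zeta$ with $(\lambda-2\zeta)r^mS>1$. The trajectory starts in $\mathcal R$, so $R^{-m}$ reaches zero before time $S$. ∎

#### Statistics of the clusters

Fix a finitely supported $y$, and let $\epsilon+\delta'$ be smaller than the modulus of each nonzero entry. Say that $y$ is *planted* if $z_0$ is within $\delta'$ of $y$ on its support, and no other site within $4\ell$ of that support is hot. For large $K$, the support is then a cluster. If the support lies in $\Omega$, this event has probability at least $K^{-\|y\|^2-o(1)}$, by (A4) and $\ell=K^{o(1)}$.

**Lemma 3.** *Fix $\epsilon$.*

1. *For $\beta>0$, the expected number of clusters of mass at least $\beta$ is at most $K^{1-\beta+o(1)}$. For those within $2\ell$ of $\Omega^c$, it is at most $K^{1-1/d-\beta+o(1)}$.*
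2. *Let $\bar\beta\ge1$, $\beta\ge0$ and $h>0$. Consider the event that all clusters have mass at most $\bar\beta$, and that two distinct clusters of mass at least $\beta$ satisfy $s_\Gamma\le s_{\Gamma'}\le(1+K^{-h})s_\Gamma<\infty$. Its probability is at most $K^{2-2\beta-h+o(1)}$.*
3. *If $S_0>1/\lambda_*$ and $\epsilon$ is small enough, then some cluster has $s_\Gamma<S_0$, except with negligible probability.*

*Proof.* (1) Take any site of a cluster of mass at least $\beta$. It lies in a connected subset of that cluster with at most $\lceil\beta/\epsilon^2\rceil$ sites and mass at least $\beta$. Only $K^{o(1)}$ connected sets of that size contain a given site. Sum (A4) over all sites, or over the $K^{1-1/d+o(1)}$ sites near the boundary.

(2) On this event, every cluster belongs to the deterministic family of connected sets with at most $\bar\beta/\epsilon^2$ sites. The family has $K^{1+o(1)}$ members. Fix one member $\Gamma$, and write $g\mathbf 1_{\Gamma^+}=\chi\Theta$, where the norm $\chi$ is independent of the direction $\Theta$. On our event,

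$$\chi^2\le\Xi:=2\bar\beta|\Gamma^+|\log K=K^{o(1)}.$$

The density $\psi$ of $\log\chi$ satisfies $(\log\psi)'(x)=|\Gamma^+|-e^{2x}\ge-e^{2x}$. Integrating over $[x,x+1]$ shows that

$$\psi(x)\le8\Xi\,\Pr[\log\chi\ge x]\qquad\text{when }e^{2x}\le\Xi.$$

Condition on $\Theta$. By homogeneity, $s_\Gamma$ is proportional to $\chi^{-m}$. So for finite $s$, the condition $s_\Gamma\in[s,(1+K^{-h})s]$ confines $\log\chi$ to an interval of length at most $K^{-h}$. The condition $\operatorname{mass}(\Gamma)\ge\beta$ is a lower bound on $\chi$. Averaging over $\Theta$, we obtain

$$\Pr\big[\operatorname{mass}(\Gamma)\ge\beta,\ \chi^2\le\Xi,\ s_\Gamma\in[s,(1+K^{-h})s]\big]\le8\Xi K^{-h}\Pr[\operatorname{mass}(\Gamma)\ge\beta].$$

Two members with disjoint neighborhoods depend on independent data. Each such pair therefore contributes at most $K^{-2\beta-h+o(1)}$. Sum over pairs.

(3) Choose a finitely supported $y$ with $\|y\|<1$ and $P(y/\|y\|)\|y\|^mS_0>1$. For small $\delta'$ and $\epsilon$, lemma 2.3 shows that any planted translate of $y$ blows up before $S_0$. There are $K^{1-o(1)}$ translates in $\Omega$ with disjoint $4\ell$-neighborhoods, and they are planted independently. The probability that none is planted is at most $\exp(-K^{1-\|y\|^2-o(1)})$. ∎

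#### From clusters to the full solution

**Lemma 4.** *Fix $\bar\beta\ge1$ and $S,D>0$. Let $\epsilon$ be small and $K$ large. Suppose that all clusters have mass at most $\bar\beta$, and that the earliest blow-up time $s_1=s_{\Gamma_1}$ of a cluster is less than $S$. Let $s_2$ be the minimum of $S$ and the blow-up times of the other clusters. Then $z$ exists on $[0,s_1-K^{-D}]$, and on that interval*

$$\|z(s)\|_\infty\le C(s_1-s)^{-1/m},\qquad\|z(s)-v^{\Gamma_1}(s)\|_\infty\le C(s_2-s)^{-1/m}.\tag{A7}$$

*The constant does not depend on $\epsilon$ or $D$. Moreover, the following are uniformly negligible:*

- *$z-z^\Gamma$, at sites within $\ell$ of a cluster $\Gamma$;*
- *$z-b$, at sites farther than $\ell$ from all clusters;*
- *$v^\Gamma$, at sites farther than $\ell$ from $\Gamma$.*

*Proof.* Apply lemma 2.1 with $r^2=\bar\beta$ and a small $\lambda$. It gives $C$ such that $H(s)=C(s_1-s)^{-1/m}$ exceeds the sup norms of $b$ and of every $z^\Gamma$ and $b^\Gamma$ by at least one. On our interval, $\exp(4M\int H^m)\le K^{O(1)}$.

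As long as $\|z\|_\infty\le H$, lemma 1 applies to the pairs $(z,z^\Gamma)$, $(z,b)$ and $(z^\Gamma,b^\Gamma)$. In each case, the sites in the statement are farther than $\ell$ from every site at which the initial values differ. This gives the three negligible bounds. The first two imply $\|z\|_\infty\le H-1/2$, so by continuity they hold on the whole interval.

Up to negligible errors, $z-v^{\Gamma_1}$ equals $b^{\Gamma_1}$ near $\Gamma_1$, equals $z^\Gamma$ near any other cluster $\Gamma$, and equals $b$ elsewhere. Lemma 2.1 now gives the second bound in (A7). ∎

We will use the following consequence. Suppose that $s_2-s_1\ge K^{-h}/C$ for some $h\ge0$, and take $s=s_1-K^{-h-m}$. By (A3), $\|v^{\Gamma_1}(s)\|\ge K^{1+h/m}/C$. By (A7), $\|z-v^{\Gamma_1}\|\le CK^{1/2+h/m}$. At this time, therefore,

$$\Big\|\frac z{\|z\|}-\frac{v^{\Gamma_1}}{\|v^{\Gamma_1}\|}\Big\|\le CK^{-1/2}.\tag{A8}$$

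#### Proof of theorem 1

*Claims 1 and 2.* Fix $1<\beta<(\lambda_*/\lambda)^{2/m}$. Choose $\lambda'>\lambda$ and $S>S_0>1/\lambda_*$ with $\lambda'\beta^{m/2}S<1$, and then choose $\epsilon$ small. Put $h=\beta+1$. By lemma 3, outside an event of probability $K^{1-\beta+o(1)}$:

- all clusters have mass at most $\beta$;
- $s_1<S_0$;
- no other cluster blows up by time $(1+K^{-h})s_1$.

For the last item, we used lemma 3.2 with lower mass threshold zero. By (A3), $s_1$ is bounded below, so $s_2-s_1\ge K^{-h}/C$.

At the time in (A8), lemma 2.1 gives $Q\ge\lambda'$ for $\Gamma_1$. Hence $P(J)\ge\lambda'-o(1)>\lambda$, and $P(J)$ cannot decrease afterwards. Letting $\beta$ increase to $(\lambda_*/\lambda)^{2/m}$ proves claim 2. Claim 1 follows by proposition 1.

*Claim 3.* By stability and Taylor expansion, there are $\delta_0,\gamma>0$ such that every unit $\omega$ within $\delta_0$ of $u$ satisfies $P(\omega)\le\lambda$ and $\langle\omega-u,G(\omega)\rangle\le-\gamma\|\omega-u\|^2$. If $\omega$ is supported in $\Omega$, it follows that

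$$\langle\omega-u,G_\Omega(\omega)\rangle\le-\gamma\|\omega-u\|^2+M\|u\mathbf 1_{\Omega^c}\|.\tag{A9}$$

Fix $\delta\le\delta_0$. The upper bound follows from claim 2 when $\lambda<\lambda_*$, and it is trivial when $\lambda=\lambda_*$.

For the lower bound, fix $r$ with $\lambda r^m>\lambda_*$. Choose $S_0$, $S$ and $\beta>1$ with

$$\frac1{\lambda r^m}<S_0<S<\frac1{\lambda_*\beta^{m/2}}.$$

Choose $\delta_1<\delta/2$ so that $P\ge\lambda/2$ within $\delta_1$ of $u$. Take a finitely supported $y$ of norm $r$, with $\|y/r-u\|<\delta_1/2$ and $P(y/r)r^mS_0>1$. Then take $\delta'$ and $\epsilon$ small.

Consider the $K^{1-o(1)}$ translations $\tau$ that place the support of $\tau y$ at distance at least $\ell$ from $\Omega^c$. Let $E_\tau$ be the event that $\tau y$ is planted and all other clusters have mass at most $\beta$. The conditions imposed off the support are independent of the values on it, and they have probability $1-o(1)$ by lemma 3.1. So $\Pr[E_\tau]\ge K^{-r^2-o(1)}$.

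On $E_\tau$, lemma 2 shows that the planted cluster blows up before $S_0$, and that every other cluster survives beyond $S$. In particular, the events $E_\tau$ are disjoint.

We have $\|\tau u\,\mathbf 1_{\Omega^c}\|=o(1)$. By (A5) and (A9), the region $\{R\ge r/2,\ \|\omega-\tau u\|\le\delta_1\}$ is forward invariant for the planted cluster, if $\epsilon$ is small and $K$ is large. By (A8) with $h=0$, the weights $J$ then enter the ball of radius $\delta$ about $\tau u$. By (A9), they never leave it.

Summing over $\tau$ gives probability at least $K^{1-r^2-o(1)}$. Let $r^m$ decrease to $\lambda_*/\lambda$. ∎

#### Proof of theorem 2

**Step 1: sampling noise.** Fix $\theta\in(0,1/4]$ with $\nu\ge1+m/2+4\theta$. We claim that, with probability tending to one, for all $t\le K^{m/2}$,

$$J(t)=J(0)+\int_0^t\big[\mathbf 1_\Omega Y(J)-\Lambda J\big]\,dt'+\xi(t),\tag{A10}$$

where

$$|\Lambda-\langle J,Y(J)\rangle|\le K^{-m/2-\theta},\qquad\|\xi\|_\infty\le K^{-1/2-\theta}.$$

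For eq. 3 this is immediate. For eq. 1, put $f=\phi(n)x$. By (A1), all moments of $\langle y,x\rangle$ are bounded uniformly over unit vectors $y$. So all conditional moments of $f_i$ and $\langle J,f\rangle$ are bounded. There are polynomially many steps, and hence, with probability tending to one, all of these variables have modulus at most $K^\theta$. Expanding the norm in eq. 1 gives the increment

$$\eta\,(f-\langle J,f\rangle J)+O(\eta^2K^{1+2\theta})\,J+O(\eta^2K^\theta)\,f,$$

where both error coefficients are scalars.

The first term has conditional mean $\eta\mathbf 1_\Omega X(J)$. By the Burkholder–Davis–Gundy inequality, the running maximum of each coordinate of its martingale part has $L^p$ norm at most $C_p(\eta K^{m/2})^{1/2}\le C_pK^{-1/2-2\theta}$. Take $p$ large and use a union bound over coordinates. We absorb the second term into $\Lambda$. The third term, summed over all steps, and the rounding of time together contribute $O(K^{-1})$ per coordinate. This proves (A10).

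Since $\|J\|=1$, we have $\|J\|_\infty\ge K^{-1/2}$. Together with (A1), this gives

$$\|\xi\|_\infty\le K^{-\theta}\|J\|_\infty,\qquad|\Lambda|\le C\|J\|_\infty^m,\qquad\|Y(J)-F(J)\|_\infty\le C\|J\|_\infty^{a+1}.\tag{A11}$$

**Step 2: selection of a cluster.** We use lemma 4 with $\bar\beta=2$ and $S=2/\lambda_*$. Fix $0<h<\min(1/10,1/d)$, small in terms of $\theta$ and the constant in (A7). Fix also an accuracy $\zeta>0$.

Call a cluster *heavy* if its mass is at least $1-h/4$. By lemma 2.2, there is $S_1\in(1/\lambda_*,S)$ such that, for small $\epsilon$, all other clusters survive beyond $S_1$. Choose $S_0\in(1/\lambda_*,S_1)$ close to $1/\lambda_*$ and $\beta\in(1,2)$ close to one, and then choose $\epsilon$ small. By lemmas 2 and 3 and Markov's inequality, the following hold with probability tending to one.

- All masses are at most $\beta$, and $s_1<S_0$. Hence $|\lambda_*s_1-1|\le\zeta$, and $\Gamma_1$ has $Q\ge\lambda_*-\zeta$ once its norm exceeds a constant.
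- There are at most $K^{1-\epsilon^2/2}$ hot sites and at most $K^h$ heavy clusters. No heavy cluster is within $2\ell$ of $\Omega^c$.
- We have $s_2-s_1\ge K^{-h}/C$. Here lemma 3.2, applied to heavy clusters, gives a failure probability of $K^{-h/2+o(1)}$.
- We have $\|z_0\|^2=(1+o(1))K/(2\log K)$.

Let $s\le s_1-K^{-2h}$. By lemmas 2.1 and 4, the entries of $z$ are $O(1)$ near clusters that are not heavy, and $O(K^{2h/m})$ near heavy ones. Therefore

$$\|z-b\|^2\le K^{1-\epsilon^2/2+o(1)}+K^{5h+o(1)}=o(\|z_0\|^2).$$

By (A1), $|d\log\|b\|/ds|\le M(2\epsilon)^m$. So $\|z(s)\|=(1+O(\epsilon)+o(1))\|z_0\|$.

To compare $J$ with $z$, define

$$\rho(t)=\|z_0\|\exp\int_0^t\Lambda,\qquad\tilde z=\rho\,(J-\xi),\qquad ds=m\rho^{-m}\,dt.$$

Then $\tilde z(0)=z_0$ and $\rho=(1+O(K^{-\theta}))\|\tilde z\|$. By (A10) and (A11),

$$\Big\|\frac{d\tilde z}{ds}-\frac1mF_\Omega(\tilde z)\Big\|_\infty\le C\|\tilde z\|_\infty^a\,\big(K^{-\theta}+\|J\|_\infty\big).$$

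As long as $\|\tilde z-z\|_\infty\le K^{-\theta/2}$, we have $\rho=(1+O(\epsilon)+o(1))\|z_0\|$. Thus $t=O(t_K)=o(K^{m/2})$, and $\|J\|_\infty\le K^{-1/2+2h+o(1)}\le K^{-\theta}$. Gronwall's inequality and (A7) then give

$$\|\tilde z-z\|_\infty\le K^{-\theta+C_1h+o(1)},$$

where $C_1$ does not depend on $h$ or $\epsilon$. We chose $h$ small, so we may assume $C_1h<\theta/2$. The comparison then persists until $s=s_1-K^{-2h}$.

The corresponding time is $t_1=(1+O(\zeta+\epsilon)+o(1))t_K$. Put $w(t_1)=v^{\Gamma_1}/\rho$. By (A3), (A7) and lemma 2.1, at time $t_1$,

$$K^{-1/2+2h/m}\le\|w\|=o(1),\qquad\|J-\xi-w\|_\infty\le CK^{-h/m}\|w\|,\qquad P(w/\|w\|)\ge\lambda_*-\zeta.\tag{A12}$$

**Step 3: growth of the selected cluster.** For $t\ge t_1$, put $B=J-w$ and continue $w$ by

$$\dot w=\mathbf 1_\Omega\sum_{k\ge a}c_k(J)\,[F_k(J)-F_k(B)]-\Lambda w.$$

By (A10),

$$\frac d{dt}(B-\xi)=\mathbf 1_\Omega\sum_{k\ge a}c_k(J)F_k(B)-\Lambda B.$$

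From now on, $R=\|w\|$, $\omega=w/R$, $Q=P(\omega)$ and $d\sigma=R^m\,dt$. Set

$$\bar B=\|B-\xi\|_\infty+K^{-1/2-\theta}\ge\|B\|_\infty,\qquad\iota=\bar B/R+K^{-\theta}.$$

By (A12), $\iota(t_1)$ is at most a fixed negative power of $K$.

Suppose that $K^{-1/2}\le R\le2$ and $\iota\le1$. Then $\|B\|\le3$. Expanding $J=w+B$ and using (A1) gives

$$\|F_k(J)-F_k(B)-F_k(w)\|\le C\iota R^k,\qquad|P_k(J)-P_k(w)|\le C\iota R^{k-1}.$$

Hence $|c_k(J)-c_k(w)|\le C\iota$ and $|\Lambda-\langle w,Y(w)\rangle|\le C\iota R^m$. Since $|\langle w,Y(w)\rangle|\le CR^{m+2}$, we obtain

$$\|\dot w-\mathbf 1_\Omega X(w)\|\le C\iota R^a,\qquad\frac{d\log\bar B}{d\sigma}\le C(\iota+R^2).\tag{A13}$$

In particular,

$$\frac{d\log R}{d\sigma}=Q+O(R+\iota),\qquad\frac{d\omega}{d\sigma}=G_\Omega(\omega)+O(R+\iota).$$

Let $r$ and $\zeta$ be small. While $R\le r$ and $Q\ge3\lambda_*/4$, we have $d\log R/d\sigma\ge\lambda_*/2$, so $\iota$ decreases. As in (A6), $dQ/d\log R\ge-C(R^2+\iota^2)$. The range of $\log R$ has length at most $\log K$, and $\iota^2\log K\to0$. Therefore

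$$Q\ge\lambda_*-\zeta-Cr^2-o(1).\tag{A14}$$

These bounds thus persist until a time $t_0$ at which $R=r$. Moreover,

$$t_0-t_1\le CR(t_1)^{-m}\le CK^{m/2-2h}=o(t_K).$$

Up to time $t_0$, we have $\|J\|_\infty\le r+o(1)$. At that time, $\|J-r\omega\|_\infty=o(1)$. Proposition 1 and (A14) now give **claim 1**.

On any bounded time interval after $t_0$, (A13) continues to hold. Indeed, $\iota$ grows by at most a constant factor, $R$ stays bounded below, and

$$\frac{d}{dt}R^2=2\langle w,Y(w)\rangle(1-R^2)+o(1)$$

keeps $R\le1+o(1)$.

Suppose that $Y=F$. Then

$$\frac{d\omega}{d\sigma}=G_\Omega(\omega)+o(1),\qquad\dot R=R^a(1-R^2)Q+o(1).$$

So (A14) persists, and $R$ comes within any fixed distance of one in bounded time. By compactness of $\mathcal U$ modulo translations, a vector of bounded norm and small sup norm is nearly orthogonal to all of $\mathcal U$. Applied to $B$, this shows that $J$ comes within $\delta$ of $\mathcal U$ by time $t_0+O(1)$, provided that $r$ and $\zeta$ are small. Applied to $J(t)$ for $t\le t_0$, it shows that this cannot happen before $t_0$. Since $\zeta$ and $\epsilon$ are arbitrarily small, **claim 2** follows.

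**Step 4: the limiting orbit.** Suppose that all dominant eigenvectors are stable. They are then isolated, so proposition 1 shows that there are finitely many modulo translations.

Fix $u\in\mathcal U$. The map $\tilde Y(R,\omega)=R^{-a}Y(R\omega)$ is polynomial, and $\tilde Y(0,\omega)=F(\omega)$. Near $(0,u)$, the equation $\dot w=X(w)$ has increasing $R$ and takes the form

$$\frac{d\omega}{d\log R}=V(R,\omega):=\frac{\tilde Y-\langle\omega,\tilde Y\rangle\omega}{(1-R^2)\langle\omega,\tilde Y\rangle}.$$

Here $V(R,u)=O(R)$ and $D_\omega V(0,u)=DG(u)/\lambda_*$. The difference of two unit vectors near $u$ is nearly orthogonal to $u$. Stability therefore gives $\delta_0\in(0,1)$ and $\gamma>0$ such that, for small $R$ and unit $\omega,\omega'$ within $\delta_0$ of $u$,

$$\langle\omega-\omega',V(R,\omega)-V(R,\omega')\rangle\le-\gamma\|\omega-\omega'\|^2.\tag{A15}$$

Start solutions at $\omega=u$ from radii tending to zero. By (A15), they stay within $O(R)$ of $u$ and converge to a solution $\omega_u(R)$. By (A15) again, this is the only solution that tends to $u$ as $R\to0$. It defines $w_u$ up to a time shift. Because $\dot R$ is comparable to $R^a$, the origin is approached as $t\to-\infty$. The orbit exists for all later times because the unit ball is invariant.

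Take $\zeta$ so small that $\omega(t_1)$ is within $\delta_0/4$ of some $u\in\mathcal U$. Take $r<\delta/3$ so small that $\|\omega_u(R)-u\|\le\delta_0/4$ for $R\le r$.

By lemma 4, $\omega(t_1)$ is concentrated within $\ell$ of $\Gamma_1$, and $\Gamma_1$ is farther than $2\ell$ from $\Omega^c$. Since $u$ is a translate of one of finitely many profiles, its distance from the boundary tends to infinity. The curve $\{\omega_u(R):0\le R\le r\}$ is compact in $\ell^2$, so $\|\mathbf 1_{\Omega^c}\omega_u(R)\|\to0$ uniformly on it.

By (A13), the direction of $w$ satisfies $d\omega/d\log R=\mathbf 1_\Omega V(R,\omega)+o(1)$. Hence

$$\frac12\frac d{d\log R}\|\omega-\omega_u\|^2\le-\gamma\|\omega-\omega_u\|^2+o(1).$$

This keeps $\omega$ within $\delta_0$ of $u$. Since $R(t_1)=o(1)$, it also gives $\|w(t_0)-r\omega_u(r)\|=o(1)$.

Parametrize $w_u$ so that $w_u(0)=r\omega_u(r)$. Any other fixed choice changes $t_0$ and $t_+$ by constants. On $[0,t_+]$, compactness gives $\|\mathbf 1_{\Omega^c}X(w_u)\|=o(1)$. By (A13) and Gronwall's inequality, $\|w(t)-w_u(t-t_0)\|=o(1)$ on $[t_0,t_0+t_+]$, and $\|B\|_\infty=o(1)$ there. For $t\le t_0$, we have $\|J(t)-w_u(t-t_0)\|_\infty\le3r<\delta$. This proves **claim 3**. ∎
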